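\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[title]{appendix}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{How often can a stable causal mechanism violate parallel trends?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The parallel trends assumption of difference-in-differences (DID) is often defended on the grounds that the process generating the outcome is stable over time. Renson, Dukes and Shahn (2025) advise against the assumption when earlier outcomes affect later ones, and conjecture that it then requires a coincidence even in nonparametric models. We ask how large and how frequent the violations can be if that effect is itself stable. We consider bounded outcomes generated by monotone, time-invariant structural equations with additive period effects, and we leave baseline confounding and selection unrestricted. Exact parallel trends does require a coincidence, but approximate parallel trends at most dates is automatic. The largest possible sum of absolute DID biases over $N$ consecutive dates is $\sqrt{8N/\pi}+O(\log N)$. No stationarity, mixing, smoothness or faithfulness is assumed. We then allow time-varying causes of the outcome and characterize the diagrams under which the average absolute bias must tend to zero. These are the diagrams in which (i) there is no feedback between distinct processes, and (ii) the processes that affect their own future are arranged in series. Every other diagram admits a stable monotone model with the largest possible bias on at least two thirds of dates in the long run. Some of these diagrams have no arrow between outcomes.
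\end{abstract}

\section{Introduction}
Difference-in-differences (DID) removes unmeasured confounding provided that the confounding has the same additive size before and after treatment. A common reason for believing this is that, apart from treatment and shocks shared by all units, outcomes are produced in the same way in every period. Suppose that the untreated potential outcomes satisfy
\begin{equation}\label{eq:outcome}
Y_t^0=\alpha(U)+\lambda_t+Z_t,
\end{equation}
where $U$ collects time-invariant confounders and $\lambda_t$ is a period effect. If $Z_t$ is produced afresh in each period by one fixed mechanism, from $U$ and new noise, then stability gives parallel trends exactly. Many outcomes, however, depend on their own past. Employment, disease and insurance coverage are examples.

\citet{renson} propose three features of a causal diagram that should count against parallel trends. The third is an arrow from the pre-treatment to the post-treatment outcome. In a partially linear model, they argue that such an arrow must have just the strength needed to offset another imbalance, and they conjecture that a comparable coincidence is needed in nonparametric models. They contrast this with the diagram without the arrow, where an appeal to stability is available.

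An arrow between outcomes can be as stable as any other arrow. We therefore ask what stability delivers when the arrow is present. Specifically, we take the nonparametric model of \citet{renson} and let its outcome equation keep operating, period after period. Can DID then be badly biased at every date, or only occasionally? Can the answer be read from the diagram?

We answer both questions for monotone mechanisms. If $Z_t\in[0,1]$, the bias at one date can be as large as $2$. Yet the absolute biases at $N$ consecutive dates sum to at most $\sqrt{8N/\pi}+O(\log N)$, and the leading constant is attained (Theorem \ref{thm:sharp}). This does not rest on convergence to an equilibrium, since the process need not have one. When the outcome also has time-varying causes, we give a necessary and sufficient graphical condition for the average absolute bias to vanish (Theorem \ref{thm:graph}). The absence of an arrow between outcomes is neither necessary nor sufficient for this.

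Section 2 reviews related work and Section 3 sets out the model. Section 4 gives the results, Section 5 returns to the Medicaid example of \citet{renson}, and Section 6 discusses limitations. The longer proofs are in the appendices.

\section{Previous literature}
The closest work is Section 4.4 of \citet{renson}, which extends an observation made by \citet{kim} for linear path models. \citet{rodrigues} use diagrams to choose covariates for conditional parallel trends. \citet{ghanem} characterize parallel trends across classes of selection mechanisms, obtaining martingale and time-homogeneity conditions, and decompose the bias when these fail. These conditions describe when trends are exactly parallel. Our concern is how far a diagram allows them to depart from parallel.

It is well known that outcome dynamics can bias DID. In linear autoregressions, the problem disappears if units start at their long-run means, which is the initial condition used by \citet{blundell}. \citet{chabe} and \citet{ban} study DID in linear dynamic models, and \citet{ahn} study discrete outcomes with latent transition types. These papers use their models to compute the bias or to replace the estimator. We keep the estimator and bound its bias uniformly over a nonparametric class.

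Mathematically, our results concern stochastically monotone Markov chains. Convergence theorems and rates for such chains rely on a mixing condition \citep{hopenhayn,ks24}, which we do not impose. Without mixing, consecutive distributions are known to approach each other in two related settings. One is chains that stay in place with probability bounded away from zero \citep{ornstein,cominetti}. The other is sums of independent, identically distributed variables with median zero \citep{zaitsev}. The rate is $n^{-1/2}$ in both. To our knowledge, it has not been shown that monotonicity alone gives this rate on average, and the graphical criterion is also new.

Several techniques are borrowed. The passage from absolute increments to a martingale of signs, and then to a Gaussian constant, follows work on the maximal variation of bounded martingales \citep{mertens,demeyer}. Running two independent copies until they become ordered is the idea of order mixing \citep{ks12}. The last step of Appendix \ref{app:serial} is a covering argument in the style of \citet{katznelson}.

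\section{Methods}
\subsection{Difference-in-differences at several dates}
Let $A\in\{0,1\}$ indicate the group that will be treated, with $0<\Pr(A=1)<1$. Let $Y_t^0$, $t=0,1,\dots$, be the potential outcomes under no treatment. Define
\[
B_t=\E(Y_{t+1}^0-Y_t^0\mid A=1)-\E(Y_{t+1}^0-Y_t^0\mid A=0).
\]
Parallel trends at date $t$ is the statement $B_t=0$. If treatment begins between $t$ and $t+1$, then under consistency and no anticipation $B_t$ is the bias of DID for the average effect in the treated. Thus $N^{-1}\sum_{t<N}|B_t|$ is the absolute bias averaged over $N$ possible starting dates.

\subsection{Data-generating model}
Let $\G$ be a directed graph on $d$ nodes, with loops allowed. Each node $v$ stands for a real-valued process $X_t(v)$, measured or not, evolving under no treatment. An arrow $v\to w$ allows $X_t(v)$ to affect $X_{t+1}(w)$. Longer lags can be represented by inserting nodes that copy their parent. We write $X_t$ for the vector of all $d$ processes and compare vectors coordinatewise.

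One node $y$ carries the outcome: equation \eqref{eq:outcome} holds with $Z_t=g\{X_t(y)\}$, an integrable $\alpha(U)$ and arbitrary constants $\lambda_t$. Nodes without a directed path to $y$ do not affect the outcome, and we assume that they have been deleted.

\begin{assumption}[Stable mechanisms]\label{as:stable}
For every node $v$ there is a measurable function $f_v$, not depending on $t$, such that
\[
X_{t+1}(v)=f_v\{U,X_t(pa(v)),\varepsilon_{t+1}(v)\},\qquad t\ge0.
\]
The errors are mutually independent and jointly independent of $(U,X_0,A)$. The law of $\varepsilon_t(v)$ does not depend on $t$.
\end{assumption}

\begin{assumption}[Monotone mechanisms]\label{as:mono}
Each $f_v$ is nondecreasing in $X_t(pa(v))$, and $g:\mathbb R\to[0,1]$ is nondecreasing.
\end{assumption}

Assumption \ref{as:mono} gives each arrow of $\G$ a positive sign, as in a signed diagram \citep{vanderweele}. The confounder $U$ may have any dimension and may enter the equations in any way. The joint law of $(U,X_0,A)$ is unrestricted, so group membership may depend on the baseline outcome. A \emph{model for $\G$} is any specification satisfying both assumptions. The worst-case cumulative bias is
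\[
\beta_\G(N)=\sup_{\text{models for }\G}\ \sum_{t=0}^{N-1}|B_t|.
\]
Since $|B_t|\le2$, we always have $\beta_\G(N)\le 2N$.

The \emph{basic diagram} has the single node $y$ and the loop $y\to y$. When $g$ is strictly increasing, $Y_t^0$ and $U$ determine $X_t$, so the loop is the arrow $Y_t^0\to Y_{t+1}^0$. This is the structure in Figure 1 of \citet{renson}, with $U=(U_1,\dots,U_4)$ and the final equation repeated. Requiring $g$ to be strictly increasing would not change $\beta_\G$, because every permitted $g$ is a uniform limit of strictly increasing ones.

\subsection{Serial diagrams}
Call a node \emph{persistent} if it has a loop. A \emph{feedback cycle} is a directed cycle through two or more distinct nodes. Paths do not repeat nodes and include their endpoints.

\begin{definition}[Serial diagram]
The diagram $\G$ is \emph{serial} if (i) it has no feedback cycle, and (ii) of any two persistent nodes, one lies on every directed path from the other to $y$.
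\end{definition}

In a serial diagram, the persistent processes reach the outcome only by passing through one another in a fixed order.

\section{Results}
We first reduce the problem to one unit and consider exact parallel trends. We then treat the basic diagram, general diagrams, and the bias at a specified date.

\subsection{Preliminaries: reduction to one unit}
Given $U=u$, the process $X_t$ is a time-homogeneous Markov chain. Suppress $u$, write $\E_x$ for expectation given $X_0=x$, and put
\[
h_n(x)=\E_x(Z_n),\qquad \delta_n(x)=h_{n+1}(x)-h_n(x).
\]
Two ordered initial states stay ordered when driven by the same errors, so $h_n$ is nondecreasing. By Assumption \ref{as:stable}, $B_t=\E\{\delta_t(X_0)\mid A=1\}-\E\{\delta_t(X_0)\mid A=0\}$, where the expectations also average over $U$. Hence
\begin{equation}\label{eq:reduce}
\sum_{t<N}|B_t|\le 2\sup_{u,x}\sum_{t<N}|\delta_t(x)|.
\end{equation}
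The right side does not involve the selection mechanism. It also bounds, almost surely,
\[
\sum_{t<N}\big|\E(Y_{t+1}^0-Y_t^0\mid U,X_0)-\E(Y_{t+1}^0-Y_t^0)\big|.
\]
The upper bounds in both theorems therefore apply equally to departures from the additive homogeneous confounding condition of \citet{renson}.

\subsection{Exact parallel trends requires a coincidence}
The conjecture of \citet{renson} is informal. If a coincidence means a parameter set of measure zero, it has an elementary confirmation for finite state spaces.

\begin{proposition}\label{prop:generic}
In the basic diagram, let $U$ and $Z_t=X_t$ range over fixed finite sets, each with at least two elements. Let $A$ depend only on $U$ and independent noise. Parametrize the model by the law of $U$, the propensity scores, the laws of $X_0$ given $U$, and the stochastically monotone transition matrices given $U$. For Lebesgue-almost every parameter, $B_t\neq0$ for all $t$. If the loop is removed, then $B_t=0$ for all $t\ge1$ and all parameters.
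\end{proposition}

\begin{proof}
The parameters form a convex polytope, on which $\Cov(A,Z_{t+1}-Z_t)=\Var(A)B_t$ is a polynomial. To see that it is not the zero polynomial, let $A=U$ be a fair coin and start every unit in the lowest state. Units with $U=0$ never move. Units with $U=1$ jump to the highest state with probability $1/2$ in each period and otherwise stay in place. Then $B_t>0$. Each zero set is therefore null, and so is their union over $t$. Without the loop, the law of $Z_t$ given $(U,A)$ is the same for all $t\ge1$.
\end{proof}

Moreover, the bias at a prescribed date $T$ can be maximal. Take $A=U\in\{0,1\}$, $X_t=(2U-1)(t-T-\tfrac12)$ and $g(x)=\1\{x\ge0\}$. This is a model for the basic diagram, and $B_T=2$. The next result shows that such dates must be rare.

\subsection{A sharp bound for the arrow between outcomes}

\begin{theorem}[Cumulative bias under state dependence]\label{thm:sharp}
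For the basic diagram, $\beta_\G(N)\le2\sqrt N+2\log N+1$ for every $N\ge1$, and
\[
\beta_\G(N)=\sqrt{8N/\pi}+O(\log N)\qquad\text{as }N\to\infty.
\]
\end{theorem}

In words, the average absolute bias is at most of order $N^{-1/2}$, however strong the confounding and however strong the arrow. The exact constant uses the following lemma, which is proved in Appendix \ref{app:signs}.

\begin{lemma}\label{lem:signs}
Let $\sigma_1,\sigma_2,\ldots\in\{-1,1\}$ be adapted to a filtration $(\mathcal F_s)$. Put $b_s=\E(\sigma_{s+1}\mid\mathcal F_s)$ and $R_m=\sum_{s<m}(\sigma_{s+1}-b_s)$. Then $\E|R_m|\le\sqrt m$ and $\E|R_m|\le\sqrt{2m/\pi}+C$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Fix $u$ and the initial state, and let $(\mathcal F_s)$ be the filtration of the chain. Set $\sigma_{s+1}=1$ if $X_{s+1}\ge X_s$ and $\sigma_{s+1}=-1$ otherwise. For $0\le s\le n$, stability gives
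\[
\E(Z_{n+1}\mid\mathcal F_{s+1})=h_{n-s}(X_{s+1}),\qquad \E(Z_n\mid\mathcal F_s)=h_{n-s}(X_s).
\]
The difference of these two variables has mean $\delta_n$. The same nondecreasing function appears in both, so multiplying the difference by $\sigma_{s+1}$ gives its absolute value. Thus
\begin{align*}
|\delta_n|&\le\E\big[\sigma_{s+1}\{h_{n-s}(X_{s+1})-h_{n-s}(X_s)\}\big]\\
&=\E(\sigma_{s+1}Z_{n+1})-\E(b_sZ_n)\\
&=\E\{(\sigma_{s+1}-b_s)Z_{n+1}\}+\E\{b_s(Z_{n+1}-Z_n)\}.
\end{align*}
Average over $s=0,\dots,n$ and write $\bar b_n=(n+1)^{-1}\sum_{s\le n}b_s$. Since $\E(R_{n+1})=0$ and $|Z_{n+1}-\frac12|\le\frac12$,
\begin{equation}\label{eq:key}
|\delta_n|\le\frac{\E|R_{n+1}|}{2(n+1)}+\E\{\bar b_n(Z_{n+1}-Z_n)\}.
\end{equation}
The last term nearly telescopes. We have $|\bar b_n|\le1$ and $|\bar b_n-\bar b_{n-1}|\le2/(n+1)$. With $\tilde Z_n=Z_n-\frac12$, summation by parts gives, on every sample path,
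\[
\sum_{n<N}\bar b_n(Z_{n+1}-Z_n)=\bar b_{N-1}\tilde Z_N-\bar b_0\tilde Z_0-\sum_{n=1}^{N-1}(\bar b_n-\bar b_{n-1})\tilde Z_n\le1+\log N.
\]
Summing \eqref{eq:key} therefore yields
\[
\sum_{n<N}|\delta_n|\le\sum_{m=1}^N\frac{\E|R_m|}{2m}+1+\log N.
\]
Both upper bounds now follow from Lemma \ref{lem:signs}, inequality \eqref{eq:reduce}, and $\sum_{m\le N}m^{-1/2}\le2\sqrt N-1$.

For the lower bound, take $A=U\in\{0,1\}$, $X_0=U-1$ and $X_{t+1}=X_t+\varepsilon_{t+1}$, where the errors are fair signs. Let $g(x)=\1\{x\ge0\}$. Then $\E(Z_t\mid A=1)-\E(Z_t\mid A=0)$ is the probability $q_t$ that a simple random walk started at zero is at zero at time $t$. It vanishes for odd $t$, and Stirling's formula gives $q_{2j}=(\pi j)^{-1/2}+O(j^{-3/2})$. Hence
\[
\sum_{t<N}|B_t|=\sum_{t<N}|q_{t+1}-q_t|=2\sum_{1\le j\le N/2}q_{2j}+O(1)=\sqrt{8N/\pi}+O(1).\qedhere
\]
\end{proof}

\begin{remark}[Longer comparisons and other scales]
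A DID comparing periods $t$ and $t+r$ has bias $B_t+\dots+B_{t+r-1}$. Each of the $r$ chains $(X_{a+ir})_{i\ge0}$, $0\le a<r$, is again a model for the basic diagram. If $r$ divides $N$, the average absolute bias over $t<N$ is therefore at most $(r/N)\beta_\G(N/r)=O(\sqrt{r/N})$. Also, since $g$ is arbitrary, Theorem \ref{thm:sharp} holds on each bounded monotone scale for $X_t$. The period effects, if there are any, must still be additive on the scale used.
\end{remark}

\subsection{Which diagrams force the average bias to vanish?}

\begin{theorem}[Graphical criterion]\label{thm:graph}
Every diagram $\G$ falls under exactly one of the following cases.
\begin{enumerate}
\item[(a)] $\G$ is serial and has no persistent node. Then $B_t=0$ for all $t\ge d$ in every model.
\item[(b)] $\G$ is serial and has a persistent node. Then there are $C,\gamma>0$, depending only on $d$, such that for all $N$
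\[
\sqrt{8N/\pi}-C\le\beta_\G(N)\le CN^{1-\gamma}.
\]
\item[(c)] $\G$ is not serial. Then there is a model in which $|B_t|=2$ on a set of dates with asymptotic density at least $2/3$.
\end{enumerate}
In particular, $N^{-1}\sum_{t<N}|B_t|\to0$ in every model for $\G$ if and only if $\G$ is serial, and the convergence is then uniform over models.
\end{theorem}

\begin{proof}
(a) Directed paths have at most $d-1$ arrows. For $t\ge d$, repeated substitution therefore writes $X_t(y)$ as a fixed function of $U$ and the errors at times $t-d+1,\dots,t$. Its law given $(U,A)$ does not depend on $t$.

(b) For the lower bound, run the random walk from Theorem \ref{thm:sharp} at a persistent node and copy its value along a path to $y$. This delays the biases by fewer than $d$ periods. The upper bound is proved in Appendix \ref{app:serial}.

(c) Let $A=U\in\{0,1\}$, and let $g(x)=x$ on $[0,1]$. Nodes not mentioned below are held constant.

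Suppose first that there is a feedback cycle of length $r$. Let each of its nodes copy its predecessor, and copy values along a shortest path from the cycle to $y$. For $U=1$, start the cycle with zeros and ones that differ across $2\lfloor r/2\rfloor$ of its $r$ arrows. For $U=0$, use the complementary pattern. Eventually $|B_t|=2$ at $2\lfloor r/2\rfloor\ge2r/3$ of every $r$ consecutive dates.

Otherwise there are distinct persistent nodes $w,w'$, a directed path $P$ from $w$ to $y$ avoiding $w'$, and a directed path $P'$ from $w'$ to $y$ avoiding $w$. Let $v$ be the first node of $P$ that lies on $P'$. Then $v\notin\{w,w'\}$, and the two segments leading to $v$ meet only there. Use the loops to set $X_t(w)=t+U$ and $X_t(w')=-t-U$, and copy these values along the two segments. For $t\ge d$, the two predecessors of $v$ hold $a=t+U-r$ and $a'=-t-U+r'$, for fixed integers $r,r'$. Define
\[
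f_v(a,a')=2\lceil a/2\rceil+a'+r-r'.
\]
This is nondecreasing in both arguments. Along the trajectory it equals $2\lceil a/2\rceil-a$, the parity of $a$. Copy it along the rest of $P'$. The variable $Z_t$ then alternates between $0$ and $1$, with opposite phases in the two groups, so $|B_t|=2$ for all large $t$.
\end{proof}

The upper bound in (b) needs a different argument from Theorem \ref{thm:sharp}. Consecutive state vectors need not be ordered, because one process can rise while another falls. Appendix \ref{app:serial} compares the chain with a copy running one period ahead, and finds the last persistent node whose direction of movement is almost certain over a suitable window. In a serial diagram, that node screens the outcome off from all earlier persistent nodes. The later ones have an appreciable chance of lining up with it, after which monotonicity keeps the two outcomes ordered.

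\subsection{The bias at a specified date}
A bound at each date is available if the process can always move weakly upward and can always move weakly downward. Staying in place counts as both.

\begin{proposition}\label{prop:date}
Consider any diagram, and allow $g$ to be unbounded provided that $\alpha(U)$ and all $Z_t$ are square integrable. Suppose that $\Pr_x(X_1\ge x)\ge\kappa$ and $\Pr_x(X_1\le x)\ge\kappa$ for all $u$ and $x$, where $0<\kappa<1$. Then
\[
|B_t|\le\sqrt{\frac{1-\kappa}{\kappa(t+1)}}\ \big\{\sd(Y_{t+1}^0\mid A=1)+\sd(Y_{t+1}^0\mid A=0)\big\}.
\]
For each $\kappa$, one such model attains equality at every $t$.
\end{proposition}

\begin{proof}
Fix $u$ and $x$. Let $I_{s+1}=\1\{X_{s+1}\ge X_s\}$ and $p_s=\E(I_{s+1}\mid\mathcal F_s)\ge\kappa$. For $s\le t$,
\[
0\le\E\Big[\frac{I_{s+1}}{p_s}\{h_{t-s}(X_{s+1})-h_{t-s}(X_s)\}\Big]=\delta_t+\E\Big\{\Big(\frac{I_{s+1}}{p_s}-1\Big)Z_{t+1}\Big\}.
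\]
The variables $I_{s+1}/p_s-1$ are martingale differences with variance at most $(1-\kappa)/\kappa$. Averaging over $s=0,\dots,t$ and applying Cauchy--Schwarz gives
\[
-\delta_t\le\sqrt{\frac{1-\kappa}{\kappa(t+1)}}\ \sd(Y_{t+1}^0\mid U=u,X_0=x).
\]
Downward moves give the same bound for $\delta_t$. Now average within each group, using Jensen's inequality and the law of total variance.

For equality, take $A=U\in\{0,1\}$, $Y_t^0=X_t$, $X_0=0$ and $X_{t+1}=X_t+(2U-1)\varepsilon_{t+1}$ with Bernoulli$(1-\kappa)$ errors. Then $B_t=2(1-\kappa)$, and both standard deviations equal $\sqrt{(t+1)\kappa(1-\kappa)}$.
\end{proof}

\subsection{Summary of results}
Table \ref{tab:summary} applies the theorems to five small diagrams. The second and third contain the arrow that \citet{renson} advise against, yet the average absolute bias must vanish. The fourth has no such arrow. Over two periods, the example in the proof of Theorem \ref{thm:graph}(c) even fits their preferred diagram (their Figure 5), with $U_1=U$ and with $U_2$ the histories of $w$ and $w'$. Nevertheless its bias is maximal at every sufficiently late date.

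\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Diagram & Interpretation & $\beta_\G(N)/N$\\
\hline
$w\to y$ & Transient causes only & $O(1/N)$\\
$y^*$ & State dependence & $\sim\sqrt{8/(\pi N)}$\\
$w^*\to y^*$ & State dependence and one persistent cause & tends to $0$\\
$w^*\to y\leftarrow w'^{*}$ & Two persistent causes in parallel & tends to $2$\\
$w\rightleftarrows y$ & Feedback, or an effect at lag two & tends to $2$\\
\hline
\end{tabular}
\caption{Worst-case average absolute bias. A star marks a persistent node. The confounder $U$ may affect $A$ and every node.}
\label{tab:summary}
\end{table}

\section{Implications for Medicaid expansion}
\citet{renson} consider the effect of the 2014 Medicaid expansions on state uninsurance rates. Part of their assessment is that one year's coverage has little effect on the next year's. An analyst who thinks that automatic renewal creates such an effect would reject that step.

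Our results give this analyst other questions to ask. Renewal is plausibly a monotone effect. If expansion was determined by long-standing political characteristics, and the mechanism was stable, Theorem \ref{thm:sharp} limits the number of starting dates at which the bias could be large. Adding one persistent cause, such as a state's labor market, keeps the diagram serial. Adding a second that acts on coverage separately, such as the affordability of private insurance, does not. Neither does feedback from coverage to the labor market.

Stability itself needs scrutiny in this example. The insurance marketplaces also began providing coverage in 2014. A common additive effect of that change is absorbed by $\lambda_t$. An effect that varies with a state's earlier uninsurance rate would violate Assumption \ref{as:stable}.

\section{Discussion}
With an arrow between outcomes, exact parallel trends is exceptional, as \citet{renson} suspected. Under stable monotone mechanisms, however, the arrow produces a cumulative bias of order at most $\sqrt N$. Bias that persists on average requires feedback between processes, or persistent processes that reach the outcome in parallel. Both can be seen in a diagram.

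These conclusions have limits. The theorems average over dates and do not certify any particular one, for which something more is needed, as in Proposition \ref{prop:date}. Time is counted from the last period whose shocks influence group membership, so the bounds say little when selection responds to recent outcomes. They are also worst-case bounds and will be wide when that history is short.

Finally, we have determined the sharp rate for the basic diagram but not for every serial diagram. The exponent $\gamma$ in Theorem \ref{thm:graph}(b) is extremely small and has only qualitative value. We do not know whether $\beta_\G(N)=O(\sqrt N)$ for all serial $\G$.

\begin{thebibliography}{99}
\bibitem[Ahn and Kasahara(2026)]{ahn}
Y.~Ahn and H.~Kasahara. Event-study designs for discrete outcomes with latent transition heterogeneity. arXiv:2603.07914, 2026.

\bibitem[Ban et~al.(2026)]{ban}
K.~Ban, Z.~Chen, and D.~K\'edagni. Difference-in-differences models in the presence of time-varying mediators and lagged outcomes. arXiv:2608.18375, 2026.

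\bibitem[Blundell and Bond(1998)]{blundell}
R.~Blundell and S.~Bond. Initial conditions and moment restrictions in dynamic panel data models. \emph{Journal of Econometrics}, 87:115--143, 1998.

\bibitem[Chab\'e-Ferret(2015)]{chabe}
S.~Chab\'e-Ferret. Analysis of the bias of matching and difference-in-difference under alternative earnings and selection processes. \emph{Journal of Econometrics}, 185:110--123, 2015.

\bibitem[Cominetti et~al.(2014)]{cominetti}
R.~Cominetti, J.~A. Soto, and J.~Vaisman. On the rate of convergence of Krasnosel'skii--Mann iterations and their connection with sums of Bernoullis. \emph{Israel Journal of Mathematics}, 199:757--772, 2014.

\bibitem[De~Meyer(1998)]{demeyer}
B.~De~Meyer. The maximal variation of a bounded martingale and the central limit theorem. \emph{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 34:49--59, 1998.

\bibitem[Esary et~al.(1967)]{esary}
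J.~D. Esary, F.~Proschan, and D.~W. Walkup. Association of random variables, with applications. \emph{Annals of Mathematical Statistics}, 38:1466--1474, 1967.

\bibitem[Ghanem et~al.(2022)]{ghanem}
D.~Ghanem, P.~H.~C. Sant'Anna, and K.~W\"uthrich. Selection and parallel trends. arXiv:2203.09001, 2022. Revised July 2026.

\bibitem[Hopenhayn and Prescott(1992)]{hopenhayn}
H.~A. Hopenhayn and E.~C. Prescott. Stochastic monotonicity and stationary distributions for dynamic economies. \emph{Econometrica}, 60:1387--1406, 1992.

\bibitem[Kamihigashi and Stachurski(2012)]{ks12}
T.~Kamihigashi and J.~Stachurski. An order-theoretic mixing condition for monotone Markov chains. \emph{Statistics \& Probability Letters}, 82:262--267, 2012.

\bibitem[Kamihigashi and Stachurski(2024)]{ks24}
T.~Kamihigashi and J.~Stachurski. Quantitative convergence rates for stochastically monotone Markov chains. arXiv:2409.19874, 2024.

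\bibitem[Katznelson and Weiss(1982)]{katznelson}
Y.~Katznelson and B.~Weiss. A simple proof of some ergodic theorems. \emph{Israel Journal of Mathematics}, 42:291--296, 1982.

\bibitem[Kim and Steiner(2021)]{kim}
Y.~Kim and P.~M. Steiner. Gain scores revisited: A graphical models perspective. \emph{Sociological Methods \& Research}, 50:1353--1375, 2021.

\bibitem[Mertens and Zamir(1977)]{mertens}
J.-F. Mertens and S.~Zamir. The maximal variation of a bounded martingale. \emph{Israel Journal of Mathematics}, 27:252--276, 1977.

\bibitem[Ornstein and Sucheston(1970)]{ornstein}
D.~Ornstein and L.~Sucheston. An operator theorem on $L_1$ convergence to zero with applications to Markov kernels. \emph{Annals of Mathematical Statistics}, 41:1631--1639, 1970.

\bibitem[Renson et~al.(2025)]{renson}
A.~Renson, O.~Dukes, and Z.~Shahn. Using causal diagrams to assess parallel trends in difference-in-differences studies. arXiv:2505.03526v1, 2025.

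\bibitem[Rodrigues and Hatfield(2026)]{rodrigues}
D.~Rodrigues and L.~A. Hatfield. A formal approach to variable selection in difference-in-differences. arXiv:2605.01114, 2026.

\bibitem[VanderWeele and Robins(2010)]{vanderweele}
T.~J. VanderWeele and J.~M. Robins. Signed directed acyclic graphs for causal inference. \emph{Journal of the Royal Statistical Society, Series B}, 72:111--127, 2010.

\bibitem[Zaitsev(1981)]{zaitsev}
A.~Yu. Zaitsev. Some properties of $n$-fold convolutions of distributions. \emph{Theory of Probability and its Applications}, 26:148--152, 1981.
\end{thebibliography}

\begin{appendices}

\section{Proof of Lemma \ref{lem:signs}}\label{app:signs}
\begin{proof}
Given $\mathcal F_s$, the increment $\eta=\sigma_{s+1}-b_s$ has mean zero, variance $1-b_s^2$ and third moment $-2b_s(1-b_s^2)$. Also $|\eta|\le2$. Thus $\E(R_m^2)\le m$, which gives the first bound.

For $a\ge1$, let $\psi(x,a)=\E|x+\sqrt a\,\mathcal N|$, where $\mathcal N$ is standard normal with density $\phi$. Primes denote derivatives in $x$, and $C$ denotes absolute constants. With $z=x/\sqrt a$,
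\[
\partial_a\psi=\tfrac12\psi'',\qquad\psi''=\frac{2\phi(z)}{\sqrt a},\qquad\psi'''=-\frac{2z\phi(z)}{a},\qquad\sup_x|\psi''''|\le Ca^{-3/2}.
\]
Taylor's theorem gives
\[
\E\{\psi(x+\eta,a)\mid\mathcal F_s\}\le\psi+\tfrac12\psi''+\big(-\tfrac12b_s^2\psi''+\tfrac13|b_s|\,|\psi'''|\big)+Ca^{-3/2}.
\]
Maximizing over $|b_s|$ bounds the term in parentheses by $(\psi''')^2/(18\psi'')=z^2\phi(z)/(9a^{3/2})\le Ca^{-3/2}$. Since $\partial_a^2\psi=\frac14\psi''''$, we also have $\psi+\frac12\psi''\le\psi(x,a+1)+Ca^{-3/2}$. Hence, for $0\le s<m$,
\[
\E\psi(R_{s+1},m-s)\le\E\psi(R_s,m-s+1)+C(m-s)^{-3/2}.
\]
The error terms have a bounded sum, and $|x|\le\psi(x,1)$ by Jensen's inequality. Therefore $\E|R_m|\le\psi(0,m+1)+C=\sqrt{2(m+1)/\pi}+C$, which gives the second bound.
\end{proof}

\section{Proof of the upper bound in Theorem \ref{thm:graph}(b)}\label{app:serial}
Fix $u$. Replace each $f_v$ by the conditional quantile function of $X_{t+1}(v)$ given its parents. This preserves the law of the chain and monotonicity in the parents. We may thus assume that the errors are uniform on $(0,1)$ and that each $f_v$ is also nondecreasing in its error.

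We use Harris's inequality: any two events that are increasing in a finite family of independent real random variables are nonnegatively correlated \citep[see][]{esary}. We also need two facts.

\begin{itemize}
\item[(F1)] \emph{Independent copies $X,\tilde X$ of the chain with the same initial state satisfy $\Pr(X_t\le\tilde X_t)\ge2^{-d}$.} Each event $\{X_t(v)\le\tilde X_t(v)\}$ has probability at least $1/2$ by symmetry and is increasing in $(-\varepsilon,\tilde\varepsilon)$. Apply Harris's inequality repeatedly.
\item[(F2)] \emph{If real variables satisfy $\Pr(\xi\ge\xi')\le p$ when independent, then $\Pr(\xi\ge\xi')\le\sqrt{2p}$ under every coupling.} Take two independent copies $(\xi_1,\xi_1')$ and $(\xi_2,\xi_2')$ of the coupling. If $\xi_1\ge\xi_1'$ and $\xi_2\ge\xi_2'$, then $\xi_1\ge\xi_2'$ or $\xi_2\ge\xi_1'$. Hence $\Pr(\xi\ge\xi')^2\le2p$.
\end{itemize}

Apart from its loops, $\G$ is acyclic. List its persistent nodes in topological order as $w_1,\dots,w_k$. For $i<j$, the node $w_i$ lies on no directed path from $w_j$. Since $\G$ is serial, $w_j$ therefore lies on every directed path from $w_i$ to $y$.

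Put $n_j=(d+1)^{k+1-j}$ for $0\le j\le k+1$, and let $J=n_0$. Fix an integer $L\ge2^{d+2}$, and define the scales $L_m=L^{10^m}$ and the set $\Lambda=\{L_0,\dots,L_{J-1}\}$.

Given a state $x$, a \emph{$(+1)$-pair} is a coupling $(\xi,\xi')$ in which $\xi$ has the law of $(X_t)_{t\ge0}$ and $\xi'$ has the law of $(X_{t+1})_{t\ge0}$, both under $X_0=x$. In a \emph{$(-1)$-pair} the two laws are exchanged. For $\sigma=\pm1$, the \emph{independent $\sigma$-pair} is generated by independent error sequences $\varepsilon$ and $\varepsilon'$. The process that runs ahead uses an extra error at time $0$.

\subsection{Ordering the chain and its shift}

\begin{lemma}\label{lem:order}
For every $x$ there are $\sigma\in\{-1,1\}$, $\ell\in\Lambda$ and an event $E$ for the independent $\sigma$-pair such that $\Pr(E)\ge\ell^{-5}$ and
\[
\E\big[\1_E\{h_i(\xi_\ell')-h_i(\xi_\ell)\}\big]\ge-\ell^{-10},\qquad0\le i\le\ell^{10}-\ell.
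\]
\end{lemma}

\begin{proof}
\emph{Step 1: choosing a node and a window.} For $1\le j\le k$ and $0\le m\le J-n_j$, call $(j,\sigma,m)$ \emph{separated} if the independent $\sigma$-pair satisfies
\[
\Pr\{\xi_t(w_j)\ge\xi_t'(w_j)\}\le\tfrac12L_{m+n_j}^{-4}\qquad\text{for all }L_m\le t\le L_{m+n_j}.
\]
Choose a separated triple with $j$ as large as possible. If there is none, take $(j,\sigma,m)=(0,1,0)$ and omit all references to $w_j$ below. Put
\[
\ell_r=L_{m+rn_{j+1}}\quad(0\le r\le d+1),\qquad H=\ell_{d+1}=L_{m+n_j}.
\]
Then $\ell_{r+1}\ge\ell_r^{10}$. By (F2) and a union bound, every $\sigma$-pair $(\zeta,\zeta')$ satisfies
\begin{equation}\label{eq:sep}
\Pr\{\zeta_t(w_j)>\zeta_t'(w_j)\text{ for some }\ell_0\le t\le H\}\le H\cdot H^{-2}=1/H.
\end{equation}

Let $D$ be the set of nodes with a directed path to $y$ that avoids $w_j$. Then $y\in D\cup\{w_j\}$, and every parent of a node in $D$ belongs to $D\cup\{w_j\}$. Because $\G$ is serial, each persistent node in $D$ is some $w_i$ with $i>j$. List $D$ in topological order as $v_1,\dots,v_e$, where $0\le e\le d$, and put $S_r=\{v_1,\dots,v_r\}$. From now on, $(\xi,\xi')$ is the independent $\sigma$-pair and
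\[
p_r(t)=\Pr(\xi_t\le\xi_t'\text{ on }S_r).
\]

\emph{Step 2: carrying the order forward.} For $t_0\in[\ell_0,H]$, let $\zeta$ agree with $\xi$ up to time $t_0$ and use the errors of $\xi'$ afterwards. Then $(\zeta,\xi')$ is a $\sigma$-pair. The parents of nodes in $S_r$ lie in $S_r\cup\{w_j\}$. Outside the event in \eqref{eq:sep}, monotonicity and induction on $t$ therefore give
\begin{equation}\label{eq:carry}
\xi_{t_0}\le\xi_{t_0}'\text{ on }S_r\quad\Longrightarrow\quad\zeta_t\le\xi_t'\text{ on }S_r\cup\{w_j\}\text{ for all }t_0\le t\le H.
\end{equation}
Given all errors up to $t_0$, the continuations of $\xi$ and $\zeta$ are independent copies started at the same state. By (F1), $\xi_t\le\zeta_t$ has conditional probability at least $2^{-d}$. Combining this with \eqref{eq:carry},
\begin{equation}\label{eq:persist}
p_r(t)\ge2^{-d}p_r(t_0)-1/H,\qquad t_0\le t\le H.
\end{equation}
If $v_r$ is not persistent, its parents lie in $S_{r-1}\cup\{w_j\}$. Applying \eqref{eq:carry} to $S_{r-1}$ then also orders $\zeta$ and $\xi'$ at $v_r$ from time $t_0+1$ to $H$. In that case the same argument gives
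\begin{equation}\label{eq:extend}
p_r(t)\ge2^{-d}p_{r-1}(t_0)-1/H,\qquad t_0<t\le H.
\end{equation}

\emph{Step 3: adding nodes.} We prove by induction on $r\le e$ that
\begin{equation}\label{eq:induct}
p_r(t)\ge\ell_r^{-5}\qquad\text{for all }\ell_r\le t\le H.
\end{equation}
For $r=0$ we have $p_0=1$. Let $r\ge1$. If $v_r$ is not persistent, apply \eqref{eq:extend} with $t_0=\ell_{r-1}$.

If $v_r=w_i$, then $i>j$ and $n_i\le n_{j+1}$. The triple $(i,-\sigma,m+(r-1)n_{j+1})$ is in the permitted range, and it is not separated because $j$ is maximal. The independent $(-\sigma)$-pair is $(\xi',\xi)$. Hence there is $t_0\in[\ell_{r-1},\ell_r]$ with
\[
\Pr\{\xi_{t_0}(v_r)\le\xi_{t_0}'(v_r)\}\ge\tfrac12\ell_r^{-4}.
\]
This event and $\{\xi_{t_0}\le\xi'_{t_0}\text{ on }S_{r-1}\}$ are both increasing in $(-\varepsilon,\varepsilon')$. Harris's inequality and the induction hypothesis give $p_r(t_0)\ge\frac12\ell_{r-1}^{-5}\ell_r^{-4}$, and we apply \eqref{eq:persist}.

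In either case, for $\ell_r\le t\le H$,
\[
p_r(t)\ge2^{-d-1}\ell_{r-1}^{-5}\ell_r^{-4}-1/H\ge2^{-d-1}\ell_r^{-9/2}-\ell_r^{-10}\ge\ell_r^{-5}.
\]
Here we used $\ell_{r-1}^{10}\le\ell_r$, $H\ge\ell_r^{10}$ and $\ell_r^{1/2}\ge2^{d+2}$. This proves \eqref{eq:induct}.

\emph{Step 4: conclusion.} Take $\ell=\ell_e\in\Lambda$ and $E=\{\xi_\ell\le\xi_\ell'\text{ on }D\}$. Then $\Pr(E)\ge\ell^{-5}$ and $H\ge\ell^{10}$. Construct $\zeta$ with $t_0=\ell$. Since $y\in D\cup\{w_j\}$, \eqref{eq:sep} and \eqref{eq:carry} give
\[
\E\big(\1_E[g\{\xi_{\ell+i}'(y)\}-g\{\zeta_{\ell+i}(y)\}]\big)\ge-1/H,\qquad0\le i\le H-\ell.
\]
Conditioning on the errors up to time $\ell$ yields the lemma.
\end{proof}

\subsection{From ordering to small variation}
For $\ell\in\Lambda$, define
\[
V_\ell(x)=\ell^{-10}\sum_{t<\ell^{10}}|\delta_t(x)|,\qquad
\rho_\ell(x)=\ell^{-4}\sum_{i<\ell^{10}}\big[\Var_x\{h_i(X_\ell)\}+\Var_x\{h_i(X_{\ell+1})\}\big].
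\]

\begin{lemma}\label{lem:variation}
(i) For every $x$ there is $\ell\in\Lambda$ with $V_\ell(x)\le2/L+\rho_\ell(x)$. (ii) For every initial state, every $\ell\in\Lambda$ and every $N\ge\ell^{10}$, we have $\sum_{s<N}\E\rho_\ell(X_s)\le2N\ell^{-3}$.
\end{lemma}

\begin{proof}
(i) Take $\sigma,\ell,E$ from Lemma \ref{lem:order} and put $W_i=h_i(\xi_\ell')-h_i(\xi_\ell)$. Its mean is $\sigma\delta_{\ell+i}(x)$. By independence, its variance is the $i$th summand in the definition of $\rho_\ell(x)$. For $i\le\ell^{10}-\ell$, Cauchy--Schwarz gives
\[
\Pr(E)\E(W_i)=\E(\1_EW_i)-\E\{\1_E(W_i-\E W_i)\}\ge-\ell^{-10}-\sqrt{\Pr(E)\Var(W_i)}.
\]
Write $a^-=\max(-a,0)$. Dividing by $\Pr(E)\ge\ell^{-5}$,
\[
2(\sigma\delta_{\ell+i})^-\le2\ell^{-5}+2\ell^{5/2}\sqrt{\Var(W_i)}\le2\ell^{-5}+\ell^{-1}+\ell^6\Var(W_i).
\]
Now $|\delta_t|=\sigma\delta_t+2(\sigma\delta_t)^-$. The sum of $\sigma\delta_t$ over $\ell\le t<\ell^{10}$ telescopes and is at most $1$. The terms $|\delta_t|$ with $t<\ell$ contribute at most $\ell$. Therefore
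\[
V_\ell(x)\le(\ell+1)\ell^{-10}+2\ell^{-5}+\ell^{-1}+\rho_\ell(x)\le2/L+\rho_\ell(x).
\]

(ii) Let $\mu_s^n=\E(Z_n\mid\mathcal F_s)$ and fix $r\in\{\ell,\ell+1\}$. With $n=s+r+i$,
\[
\E\big[\Var\{h_i(X_{s+r})\mid\mathcal F_s\}\big]=\E\{(\mu_{s+r}^n-\mu_s^n)^2\}.
\]
For fixed $n$, the increments of the martingale $\mu^n$ are orthogonal, and each lies in at most $r$ of these windows. The sum over $s$ is thus at most $r\Var(Z_n)\le r/4$. As $s<N$ and $i<\ell^{10}$ vary, $n$ takes at most $2N$ values. Adding the two choices of $r$ gives
\[
\sum_{s<N}\E\rho_\ell(X_s)\le\ell^{-4}(2\ell+1)N/2\le2N\ell^{-3}.\qedhere
\]
\end{proof}

\subsection{Covering the dates by blocks}
Let $N\ge L_J$ and fix the initial state $x_0$. Call a state $x$ \emph{good} if $V_\ell(x)\le3/L$ for some $\ell\in\Lambda$, and let $a(x)=\ell^{10}$ for the smallest such $\ell$. Otherwise call $x$ \emph{bad} and let $a(x)=1$. By Lemma \ref{lem:variation}(i), a bad state has $\rho_\ell(x)>1/L$ for some $\ell\in\Lambda$. Markov's inequality and Lemma \ref{lem:variation}(ii) give
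\[
\sum_{s<N}\Pr(X_s\text{ is bad})\le2LN\sum_{\ell\in\Lambda}\ell^{-3}\le4N/L^2\le N/L.
\]

Define blocks $[\tau_i,\tau_{i+1})$ by $\tau_0=0$ and $\tau_{i+1}=\tau_i+a(X_{\tau_i})$. Let $E_{s,n}$ be the event that the block containing $n$ starts at $s$. The length of a block is known when it starts, so $E_{s,n}\in\mathcal F_s$. For fixed $n$ these events form a partition, and the Markov property gives
\[
\delta_n(x_0)=\sum_{s\le n}\E\{\1_{E_{s,n}}\delta_{n-s}(X_s)\}.
\]
The blocks that start before $N$ have total length at most $N+L_J\le2N$. Taking absolute values, summing over $n<N$, and separating good from bad starting states,
\[
\sum_{n<N}|\delta_n(x_0)|\le\E\sum_{i:\,\tau_i<N}\ \sum_{t<a(X_{\tau_i})}|\delta_t(X_{\tau_i})|\le\frac3L\cdot2N+\frac NL=\frac{7N}L.
\]

Finally, let $\gamma=10^{-(d+1)^{d+1}}$ and $L=\lfloor N^\gamma\rfloor$. Since $J\le(d+1)^{d+1}$, we have $L_J\le N$. The requirement $L\ge2^{d+2}$ holds once $N$ exceeds a threshold depending only on $d$, and \eqref{eq:reduce} then gives $\beta_\G(N)\le28N^{1-\gamma}$. Smaller $N$ are covered by $\beta_\G(N)\le2N$ after enlarging the constant. \qed

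\end{appendices}
\end{document}
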